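\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,tikz,framed,hyperref}

\newcommand{\xor}{\oplus}
\newcommand{\Sfour}{\ensuremath{\mathbf{S4}}}
\newcommand{\Sfive}{\ensuremath{\mathbf{S5}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\MSAT}[1]{\ensuremath{\mathbf{#1}\text{-}{\xor}\mathrm{MSAT}^{2}_{\{\Box,\Diamond\}}}}
\newenvironment{proofof}[1]
 {\par\medskip\noindent\def\prooftag{#1}\textit{Proof of #1.}\ \ignorespaces}
 {\hspace*{\fill}{\tiny\textsf{(\prooftag)}}\,$\Box$\par\medskip}

\title{When Constancy Yields Hardness: A Short Proof for Affine Bimodal ML-SAT on S5 Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krebs and Meier [arXiv 2025] showed that satisfiability of formulas built from two modalities, XOR, and constants is NP-hard on S5 frames.
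We give a short proof by a linear-size reduction from Set Splitting, in which every positive instance is satisfied on the same frame of four worlds.
Still with two modalities, the same gadget yields NP-hardness on S4 frames and PSPACE-completeness on S5 frames.
\end{abstract}

\section{Introduction}
The complexity of modal logic has been studied since Ladner~\cite{lad77} proved that satisfiability is \PSPACE-complete for $\mathbf K$, $\mathbf T$, and \Sfour, and \NP-complete for \Sfive.
Halpern and Moses~\cite{hm92} showed that a second modality makes \Sfive\ \PSPACE-complete as well.
Hemaspaandra~et~al.~\cite{hss10} then asked how these bounds depend on the available Boolean connectives; see~\cite{survey} for a survey of such questions.
For the \emph{affine} fragment, which has only exclusive-or and constants, they found polynomial-time algorithms over $\mathbf K$ and $\mathbf{KD}$, and they conjectured tractability over $\mathbf T$, \Sfour, and \Sfive.

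Krebs and Meier~\cite{km25} proved that the affine fragment with two modalities is \NP-hard on \Sfive\ frames, so the conjecture fails there unless $\mathrm P=\NP$.
Theirs is the only earlier proof that we know of.
It starts from 3SAT and translates a conjunction into a formula with four copies of each translated conjunct.
The input must therefore be bracketed to logarithmic depth.
It is also padded to make the conjuncts independent, and a model is assembled recursively by copying and merging models of subformulas.

We prove the same theorem without any of these steps.
Instead of saying that several formulas are all \emph{true}, we say that they are all \emph{constant} on the current equivalence class.
This statement has an exact affine definition of linear size.
Using it once for each modality expresses Set Splitting, and the model can be written down directly.

Two ingredients of this constancy test come from earlier work.
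Applied to a single formula, the test is the non-contingency operator of Montgomery and Routley~\cite{mr66}.
The cancellation of $\Diamond\alpha$ against $\Diamond(\alpha\xor\beta)$ where $\beta$ is false already occurs in the conjunction gadget $\Diamond(\alpha\xor\beta)\xor\Diamond\alpha\xor\Diamond\beta$ of Krebs and Meier.
We drop the last summand, so that $\beta$ occurs only once and the gadget can be nested freely.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:hard} contains the proof.
That section ends with two further applications, on which the proof does not depend: with two modalities, the affine fragment is \NP-hard on \Sfour\ frames and \PSPACE-complete on \Sfive\ frames.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Complexity.}
Hardness refers to polynomial-time many-one reductions.
We start from the following \NP-complete problem, see Lov\'asz~\cite{lov73} and \cite[SP4]{gj79}.
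\begin{framed}
\noindent\textbf{Problem:} Set Splitting\\
\textbf{Input:} A finite set $X\neq\emptyset$ and a family $\mathcal C$ of nonempty subsets of $X$.\\
\textbf{Question:} Is there a \emph{splitting}, that is, a partition of $X$ into two parts neither of which contains a set $C\in\mathcal C$?
\end{framed}
\noindent
Its hardness is immediate from that of CNF satisfiability.
Let $X$ consist of all literals and a new element $0$, and take the sets $\{p,\lnot p\}$ for each variable $p$ and $D\cup\{0\}$ for each clause $D$.
Splittings then correspond to satisfying assignments, the false literals being those in the same part as $0$.

\paragraph{Modal Logic.}
We follow the notation of~\cite{km25}.
\emph{Affine bimodal formulas} are given by
\[
\varphi ::= \top\mid\bot\mid p\mid\varphi\xor\varphi\mid\Diamond_1\varphi\mid\Diamond_2\varphi,
\]
where $p$ is a proposition.
We abbreviate $\varphi\xor\top$ by $\lnot\varphi$, and $\lnot\Diamond_i\lnot\varphi$ by $\Box_i\varphi$.
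The size $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$.

A \emph{Kripke structure} $M=(W,R_1,R_2,\xi)$ consists of a set $W$ of worlds, two binary relations on $W$, and a map $\xi$ that gives for each proposition the worlds where it is true.
Write $R_i(w)=\{\,w'\mid wR_iw'\,\}$.
The connective $\xor$ is exclusive-or, and $M,w\models\Diamond_i\varphi$ means that $M,w'\models\varphi$ for some $w'\in R_i(w)$.
The structure is an \emph{\Sfour-structure} if both relations are reflexive and transitive, and an \emph{\Sfive-structure} if both are equivalence relations.
For $\mathbf F\in\{\Sfour,\Sfive\}$, we consider the following problem.
\begin{framed}
\noindent\textbf{Problem:} \MSAT{F}\\
\textbf{Input:} An affine bimodal formula $\varphi$.\\
\textbf{Question:} Is $\varphi$ true at some world of some $\mathbf F$-structure?
\end{framed}

An \emph{$i$-class} is a nonempty set $S\subseteq W$ with $R_i(w)=S$ for all $w\in S$.
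In an \Sfive-structure, these are just the equivalence classes of $R_i$.
A formula is \emph{constant} on $S$ if it has the same truth value at all worlds of $S$.

\section{Constancy Tests Make Affine ML-SAT on S5 Frames NP-Hard}\label{sec:hard}
The reduction uses a single gadget.

\begin{definition}\label{def:test}
For $i\in\{1,2\}$, the \emph{constancy test} $\Delta_i$ of a list of formulas is defined by
\[
\Delta_i()=\top,\qquad
\Delta_i(\alpha,L)=\Diamond_i\alpha\xor\Diamond_i\bigl(\alpha\xor\Delta_i(L)\bigr),
\]
where $\alpha$ is the first entry of the list and $L$ is the rest.
A finite set of formulas is read as a list in any order.
\end{definition}

\begin{example}
We have $\Delta_i(p)=\Diamond_ip\xor\Diamond_i\lnot p$.
This says that $p$ takes exactly one truth value on the $R_i$-successors.
\end{example}

\begin{theorem}[Krebs and Meier~\cite{km25}]\label{thm:main}
\MSAT{S5} is \NP-hard.
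\end{theorem}
\begin{proofof}{Thm.~\ref{thm:main}}
We first determine the meaning of the test, and then reduce from Set Splitting.

\begin{lemma}\label{lem:test}
Let $S$ be an $i$-class of a Kripke structure $M$, and let $w\in S$.
Then $M,w\models\Delta_i(L)$ if and only if every formula in $L$ is constant on $S$.
\end{lemma}
\begin{proofof}{Lem.~\ref{lem:test}}
If a formula $\beta$ is constant on $S$, then for all $\alpha$ and all $w\in S$,
\begin{equation}\label{eq:step}
M,w\models\Diamond_i\alpha\xor\Diamond_i(\alpha\xor\beta)
\iff
M,w\models\beta\text{ and $\alpha$ is constant on $S$.}
\end{equation}
Indeed, if $\beta$ is false on $S$, the formula on the left evaluates as $\Diamond_i\alpha\xor\Diamond_i\alpha$, which is false.
If $\beta$ is true on $S$, it evaluates as $\Diamond_i\alpha\xor\Diamond_i\lnot\alpha$, which says that $\alpha$ takes exactly one value on $S$.

Now use induction on the list, the empty list being trivial.
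If the lemma holds for $L$, then $\Delta_i(L)$ is constant on $S$.
So \eqref{eq:step} with $\beta=\Delta_i(L)$ gives the lemma for $(\alpha,L)$.
\end{proofof}

Let $(X,\mathcal C)$ be an instance of Set Splitting.
Regard the elements of $X$ as propositions, and fix some $z\in X$.
Let $L$ be the list of the formulas
\[
\Delta_2(x)\xor\Delta_2(z)\quad\text{for }x\in X,
\qquad\text{and}\qquad
\Delta_2(C)\quad\text{for }C\in\mathcal C.
\]
The reduction outputs
\begin{equation}\label{eq:phi}
\phi=\Delta_1(L)\xor\Delta_1\bigl(\Delta_2(z),L\bigr).
\end{equation}
Since $|\Delta_i(\alpha,L)|=2|\alpha|+|\Delta_i(L)|+4$, the size of a test is linear in the total size of its entries.
Hence $\phi$ has size $O(|X|+\sum_{C\in\mathcal C}|C|)$ and is computable in polynomial time.

For a world $w$ of an \Sfive-structure $M$, put $X_w=\{\,x\in X\mid M,w\models\Delta_2(x)\,\}$.
Lemma~\ref{lem:test}, for $i=1$ and for $i=2$, gives the following.
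\begin{enumerate}
\item[(a)] $\phi$ is true at a world of a $1$-class $S$ if and only if all formulas in $L$ are constant on $S$ and $\Delta_2(z)$ is not.
\item[(b)] $M,w\models\Delta_2(C)$ if and only if $C\subseteq X_w$.
\end{enumerate}

\begin{proposition}\label{prop:sound}
If $\phi$ is satisfiable in an \Sfive-structure, then $(X,\mathcal C)$ has a splitting.
\end{proposition}
\begin{proofof}{Prop.~\ref{prop:sound}}
By (a), there are worlds $u,v$ that agree on all formulas in $L$ but disagree on $\Delta_2(z)$.
As they agree on $\Delta_2(x)\xor\Delta_2(z)$, they disagree on $\Delta_2(x)$ for every $x\in X$.
Thus $X_u$ and $X_v$ partition $X$.
They also agree on $\Delta_2(C)$ for each $C\in\mathcal C$, so by (b) the set $C$ is contained in both parts or in neither.
Since $C\neq\emptyset$, it is contained in neither.
\end{proofof}

\begin{proposition}\label{prop:complete}
If $(X,\mathcal C)$ has a splitting, then $\phi$ is satisfiable in an \Sfive-structure with four worlds.
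\end{proposition}
\begin{proofof}{Prop.~\ref{prop:complete}}
Let $A,B$ be the parts of a splitting.
Take the structure in Figure~\ref{fig:model}, with $1$-classes $\{u'\}$, $\{u,v\}$, $\{v'\}$ and $2$-classes $\{u',u\}$, $\{v,v'\}$.
The set of true propositions is $X$ at $u$ and $v$, it is $A$ at $u'$, and it is $B$ at $v'$.

Then $X_u=A$ and $X_v=B$.
So $u$ and $v$ disagree on every $\Delta_2(x)$, including $\Delta_2(z)$, and therefore agree on every $\Delta_2(x)\xor\Delta_2(z)$.
By (b), each $\Delta_2(C)$ with $C\in\mathcal C$ is false at both.
By (a), $\phi$ is true at $u$.
\end{proofof}

The two propositions show that the reduction is correct.
\end{proofof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[world/.style={circle,draw,minimum size=8mm}]
\node[world,label={90:$u'$}] (a) at (0,0) {$A$};
\node[world,label={90:$u$}] (u) at (2,0) {$X$};
\node[world,label={90:$v$}] (v) at (4,0) {$X$};
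\node[world,label={90:$v'$}] (b) at (6,0) {$B$};
\draw (a) -- node[above] {$2$} (u);
\draw (u) -- node[above] {$1$} (v);
\draw (v) -- node[above] {$2$} (b);
\end{tikzpicture}
\caption{The model of $\phi$ for a splitting $A,B$. Reflexive edges are omitted.}\label{fig:model}
\end{figure}

\subsection*{Two further uses of the constancy test}
Krebs and Meier suggest that symmetry is the source of the hardness.
With two modalities it can be dropped, by the classical device of reading an \Sfive\ formula in the final clusters of an \Sfour-structure.
These clusters are our $i$-classes.

\begin{corollary}\label{cor:s4}
\MSAT{S4} is \NP-hard.
\end{corollary}
\begin{proofof}{Cor.~\ref{cor:s4}}
Put $\Delta'_2(Y)=\Box_2\Diamond_2\Delta_2(Y)$ for $Y\subseteq X$.
Define $L'$ and $\phi'$ like $L$ and $\phi$, with $\Delta'_2$ in place of $\Delta_2$, and output $\Box_1\Diamond_1\phi'$.
On \Sfive-structures this formula is equivalent to $\phi$, since the prefix $\Box_i\Diamond_i$ does not affect a formula that is constant on each $i$-class.
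By Proposition~\ref{prop:complete}, it is satisfiable if a splitting exists.

Conversely, suppose that it is satisfiable in an \Sfour-structure.
Then it is satisfiable in a finite one, by the finite model property of multi-modal \Sfour~\cite{hm92}.
In such a structure every set $R_i(w)$ contains an $i$-class, namely $R_i(w')$ for any $w'\in R_i(w)$ that minimises $|R_i(w')|$.
Consequently, $\phi'$ is true at a world of some $1$-class.
Moreover, by Lemma~\ref{lem:test}, $\Delta'_2(Y)$ is true at $w$ if and only if every $x\in Y$ is constant on every $2$-class contained in $R_2(w)$.
Hence (b) holds for $\Delta'_2$, with $X_w$ now defined by $\Delta'_2$.
Statement (a) holds for $\phi'$, $L'$, and $\Delta'_2(z)$ by Lemma~\ref{lem:test}.
The proof of Proposition~\ref{prop:sound} uses nothing else, so it yields a splitting.
\end{proofof}

On \Sfive\ frames, a different list in \eqref{eq:phi} gives the exact complexity.
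We combine the test with two known techniques.
Subformulas are named by fresh propositions, as in~\cite[Thm.~3.6]{hss10}, and one modality is simulated by two \Sfive\ modalities, as in~\cite{hm92}.

\begin{theorem}\label{thm:pspace}
\MSAT{S5} is \PSPACE-complete.
\end{theorem}
\begin{proofof}{Thm.~\ref{thm:pspace}}
Multi-modal \Sfive\ satisfiability is in \PSPACE\ for every finite set of Boolean connectives~\cite[Thm.~3.6]{hss10}.
For the lower bound, we use that satisfiability of unimodal formulas over $\lnot,\land,\Diamond$ on reflexive and symmetric frames is \PSPACE-hard; see~\cite[Thm.~2.1]{rs19}.

Let $\theta$ be such a formula, of modal depth $d=\mathrm{md}(\theta)$.
Take a proposition $z$ and, for each subformula $\psi$ of $\theta$, a proposition $x_\psi$.
Put $t_\psi=\Delta_2(x_\psi)$.
To the compound subformulas $\lnot\psi$, $\psi\land\chi$, and $\Diamond\psi$ of $\theta$ we assign, respectively, the \emph{error formulas}
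\[
t_{\lnot\psi}\xor\lnot t_\psi,\qquad
t_{\psi\land\chi}\xor\Delta_2(x_\psi,x_\chi),\qquad
t_{\Diamond\psi}\xor\Diamond_2\Diamond_1t_\psi.
\]
By Lemma~\ref{lem:test}, $\Delta_2(x_\psi,x_\chi)$ expresses $t_\psi\land t_\chi$ on \Sfive-structures.
Let $\Gamma$ consist of $\lnot t_\theta$ and of $(\Diamond_2\Diamond_1)^de$ for all error formulas $e$.
Each $\beta\in\Gamma$ is constant on $2$-classes, so by \eqref{eq:step} the formula $\hat\beta=\Diamond_2z\xor\Diamond_2(z\xor\beta)$ expresses $\beta\land\Delta_2(z)$.
Let $L$ be the list of all $\hat\beta$, and define $\phi$ by \eqref{eq:phi}.
This takes polynomial time, and (a) remains valid.

Suppose that $\phi$ is satisfied in an \Sfive-structure $M=(W,R_1,R_2,\xi)$.
By (a), there are worlds $u,v$ that agree on $L$, with $\Delta_2(z)$ true at $u$ and false at $v$.
Each $\hat\beta$ is false at $v$ and hence at $u$, so each $\beta\in\Gamma$ is false at $u$.
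The relation $R=R_2\circ R_1\circ R_2$ is reflexive and symmetric.
On formulas that are constant on $2$-classes, $\Diamond_2\Diamond_1$ acts as the diamond of $R$.
Thus all error formulas are false within $d$ steps of $u$ along $R$.
Let $N$ be the structure on $(W,R)$ in which each proposition $p$ of $\theta$ is true exactly where $t_p$ is true in $M$.
By induction on $\psi$, we have $N,w\models\psi$ if and only if $M,w\models t_\psi$, for all $w$ within $d-\mathrm{md}(\psi)$ steps of $u$.
As $t_\theta$ is true at $u$, we get $N,u\models\theta$.

Conversely, let $N,r\models\theta$, where the relation $R$ of $N$ is reflexive and symmetric.
We may assume that every world has a neighbour other than itself: replace each world by two copies, which inherit its labels and edges.
Define an \Sfive-structure whose worlds are the pairs $(s,s')\in R$.
Its $1$-classes are the sets $\{(s,s'),(s',s)\}$, and two pairs lie in the same $2$-class if their first components are equal.
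Make $x_\psi$ true exactly at the pairs $(s,s)$ with $N,s\not\models\psi$, and $z$ exactly at the pairs $(s,s)$ with $s\neq r$.

Every $2$-class contains one pair $(s,s)$ and at least one other pair.
So at $(s,s')$, the formula $t_\psi$ is true if and only if $N,s\models\psi$, and $\Delta_2(z)$ is true if and only if $s=r$.
Likewise, $\Diamond_2\Diamond_1t_\psi$ is true there if and only if $N,s\models\Diamond\psi$.
It follows that all error formulas, and then all $\hat\beta$, are false everywhere.
For a neighbour $r'\neq r$ of $r$, the formula $\Delta_2(z)$ is not constant on the $1$-class $\{(r,r'),(r',r)\}$.
By (a), $\phi$ is true at $(r,r')$.
\end{proofof}

\section{Conclusion}
The \NP-hardness theorem of Krebs and Meier follows from the identity~\eqref{eq:step}.
Iterating it gives a linear-size test for constancy, and two layers of this test compare the two sides of a set splitting.
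With two modalities, the test also gives \PSPACE-completeness on \Sfive\ frames and \NP-hardness on \Sfour\ frames.
So unless $\mathrm P=\NP$, the conjecture of Hemaspaandra~et~al.\ fails for bimodal \Sfour\ as well.

Our reductions use two modalities and transitivity.
They do not settle the two cases singled out in~\cite{km25}, namely \Sfour\ with one modality and $\mathbf T$ with two.
We also leave open the exact complexity of \MSAT{S4}.

\end{document}
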